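\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\DR}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Dis}{\mathcal{E}}
\newcommand{\lp}{L^{\infty-}}
\DeclareMathOperator{\Var}{Var}

\allowdisplaybreaks

\begin{document}

\title{A Geometrically Convergent Pathwise Iteration for Discretized Lipschitz Backward SDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bender, G\"artner and Schweizer showed that super- and subsolutions of a convex, monotone dynamic program with $J$ time steps can be improved by a pathwise iteration which terminates after $J$ steps. We construct an iteration which has the same properties and, in addition, converges geometrically with a universal factor, explicit but close to one. It requires Lipschitz continuity and monotonicity in the conditional mean, but neither convexity nor a comparison principle. Each step adds one layer of conditional expectations, which we take to be exact. For the explicit discretization of a backward SDE with Lipschitz driver and at most two obstacles, $O(\log(1/\varepsilon))$ layers yield bounds of width $\varepsilon$, uniformly in the time grid and in the dimension of the noise. This assumes $L^2$-bounds on the data and, for two obstacles, a Mokobodzki condition. The earlier upper bound iteration can require order $\sqrt J$ steps even without obstacles.
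\\[0.2cm] \emph{Keywords:} Backward stochastic differential equations, dynamic programming, Dynkin games, iterated improvement, rate of convergence
\\[0.2cm] \emph{AMS subject classifications:} 65C30, 60G40, 60G42, 49L20
\end{abstract}

\section{Introduction}

Pricing a Bermudan option or discretizing a backward stochastic differential equation (BSDE) on $J$ time steps leads to a dynamic program with $J$ nested conditional expectations. Every layer multiplies the cost of a nested simulation, so one looks for reliable bounds which use only few layers. Bender, G\"artner and Schweizer \cite[Theorems 3.1 and 4.1]{BGS17} proved that, if the dynamic program is convex and monotone, any super- or subsolution can be improved by a pathwise recursion at the price of one more layer. Their iteration reaches the solution after $J$ steps, which is the depth of the original problem. Their theorems do not quantify the gain from fewer steps. Indeed, Example \ref{ex:slow} below is a simple BSDE for which their upper bound needs order $\sqrt J$ steps to halve its error.

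The main result of this paper, Theorem \ref{thm:main}, is a pathwise iteration with a rate that does not deteriorate with $J$. It produces decreasing supersolutions and increasing subsolutions which meet after $J$ steps. After $k$ steps, their distance is at most $6000\,\gamma^k$ times a weighted $L^2$-error of the input martingale, where $\gamma<1$ is an absolute constant. We assume that the dynamic program is Lipschitz and nondecreasing in the conditional mean of the next value. Convexity and the comparison principle are not needed, and every program treated in \cite{BGS17} is covered after a truncation. For BSDEs with Lipschitz driver and up to two obstacles, the weighted error of the zero martingale is bounded in terms of the data, uniformly in $J$; with two obstacles, this uses a Mokobodzki condition. The number of layers needed for accuracy $\varepsilon$ is then $O(\log(1/\varepsilon))$, see Theorem \ref{thm:bsde}.

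Martingale bounds for optimal stopping are due to \cite{R02,HK04}, and iterative improvements to \cite{KS} for lower and \cite{CG} for upper bounds. A dual iteration with finite termination for general control problems is given in \cite{CMLY}. Pathwise bounds for BSDEs were introduced in \cite{BSZ}, where non-convex drivers are handled through convex majorants and concave minorants. Concave-convex programs without comparison principle are treated in \cite{BGS18}, see also \cite{Ga}. Rates which do not involve $J$ are known in special cases. For optimal stopping with bounded rewards, the expansion of \cite{ChG} has error $O(1/k)$ after $k$ layers. The primal-dual iteration of \cite{AAIKS}, once a constant approximation ratio is reached, also has this order, and so does the policy iteration of \cite{WZ} for stopping of diffusions with linearly growing intensity caps. Without obstacles, geometric or faster convergence is known for Picard iterations \cite{BD,HKN} and for policy iteration with controlled drift \cite{KSS}. These two methods do not enclose the solution from both sides.

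The proof has two ingredients. The first, Theorem \ref{thm:bracket}, turns an arbitrary martingale into a super- and a subsolution without Jensen's inequality. It is in the spirit of the a posteriori estimates of \cite{BS13}. The second is a damped update of the martingale. The undamped update solves the dynamic program along each path and projects the result on the filtration. It is a discrete-time relative of the Picard maps which \cite{QX} and \cite{Aa} use in existence proofs for reflected BSDEs; see also \cite{KKS} for a pathwise approach to stopping games. Damping is the classical device of \cite{Za} for strongly monotone equations. The main work is to show that one damping factor serves for all $J$. This follows from a martingale inequality for a non-adapted backward recursion, Lemma \ref{lem:key}.

As in the improvement theorems of \cite{BGS17}, all conditional expectations are exact. We count their layers and make no claim about sampling costs. Our constants are not optimized, and the value $\gamma^2=1-10^{-4}$ is too close to one to predict the behaviour of two or three steps.

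Section \ref{sec:setup} states the assumptions. Section \ref{sec:construction} constructs bounds from a given martingale, and Section \ref{sec:improvement} improves them iteratively. Section \ref{sec:bsde} specializes to BSDEs and compares the result with \cite{BGS17}.

\section{Setup}\label{sec:setup}

Let $(\Omega,\F,(\F_j)_{j=0,\ldots,J},P)$ be a filtered probability space. Conditional expectation and variance given $\F_j$ are written $E_j$ and $\Var_j$. We denote by $\lp_j$ the set of $\F_j$-measurable random variables with moments of all orders, and by $\lp_{ad}$ the set of processes $X$ with $X_j\in\lp_j$ for all $j$. Relations between random variables hold $P$-a.s. We consider the dynamic program
\begin{equation}\label{dynprog}
 Y_J=\xi,\qquad Y_j=\T_jY_{j+1},\quad j=J-1,\ldots,0,\qquad \T_jX:=F_j(E_j[\beta_{j+1}X]).
\end{equation}
Here $\xi\in\lp_J$, and $\beta$ is an $\DR^D$-valued process with components in $\lp_{ad}$. The map $F_j:\Omega\times\DR^D\to\DR$ is $\F_j\otimes\mathcal B(\DR^D)$-measurable, and $|F_j(z)|\le\alpha_j(1+|z|^q)$ for some $\alpha\in\lp_{ad}$ and $q\ge0$. Hence $Y\in\lp_{ad}$.

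Put $b_j=E_j[\beta_{j+1}]$. For $X\in\lp_{j+1}$ and $m=X-E_j[X]$ we have
\begin{equation}\label{split}
 \T_jX=F_j\big(b_jE_j[X]+E_j[\beta_{j+1}m]\big).
\end{equation}
Our assumptions treat the two summands differently. Except in Proposition \ref{prop:convex}, we suppose that there are $\rho,\kappa\in\lp_{ad}$ with $\rho_j\ge1$ and $\kappa_j\ge0$ such that, for every $j<J$ and every $m\in\lp_{j+1}$ with $E_j[m]=0$, almost surely for all $z\in\DR^D$ and $t\ge0$,
\begin{gather}
 0\le F_j(z+tb_j)-F_j(z)\le\rho_jt,\tag{A1}\label{A1}\\
 \big|F_j(z+E_j[\beta_{j+1}m])-F_j(z)\big|^2\le\kappa_jE_j[m^2].\tag{A2}\label{A2}
\end{gather}
Optimal stopping problems and Dynkin games satisfy these conditions with $\rho_j=1$ and $\kappa_j=0$. For discretized BSDEs, $\rho_j-1$ and $\kappa_j$ are proportional to the step size.

Let $\M$ be the set of real-valued martingales in $\lp_{ad}$ which start at zero, and write $\Delta M_j=M_j-M_{j-1}$. The \emph{Doob martingale} of $X\in\lp_{ad}$ is the element of $\M$ with increments $X_j-E_{j-1}[X_j]$. The Doob martingale of $Y$ is called $M^*$. We measure martingales by
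\begin{equation}\label{norm}
 \|M\|_j^2=E_j\Big[\sum_{i=j+1}^J\frac{w_i^2}{w_j^2}(\Delta M_i)^2\Big],\qquad w_j=\prod_{i=0}^{j-1}(\rho_i^2+4\kappa_i)^{1/2}.
\end{equation}

A process $X\in\lp_{ad}$ is a \emph{supersolution} if $X_J\ge\xi$ and $X_j\ge\T_jX_{j+1}$ for all $j<J$, and a \emph{subsolution} if the reverse inequalities hold. Without a comparison principle, such processes need not bound $Y$. We therefore use a stronger notion.

\begin{defi}
A pair $(Y^{low},Y^{up})$ of processes in $\lp_{ad}$ is a \emph{bracket} if $Y_J^{low}\le\xi\le Y_J^{up}$ and, for all $j<J$ and $X\in\lp_{j+1}$,
\[
 Y_{j+1}^{low}\le X\le Y_{j+1}^{up}\quad\Longrightarrow\quad Y_j^{low}\le\T_jX\le Y_j^{up}.
\]
\end{defi}

By backward induction, a bracket satisfies $Y^{low}\le Y\le Y^{up}$. We may thus take for $X$ either endpoint, which shows that $Y^{low}$ is a subsolution and $Y^{up}$ a supersolution. The intersection of two brackets, formed by the larger lower and the smaller upper process, is a bracket. We call \eqref{dynprog} \emph{order preserving} if $X\le X'$ implies $\T_jX\le\T_jX'$. In that case every pair of a subsolution and a supersolution is a bracket.

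\subsubsection*{Normalization}

The weights in \eqref{norm} can be removed by a change of units. Replace $F_j(z)$ by $w_jF_j(z/w_{j+1})$ and $\xi$ by $w_J\xi$, and multiply the values of processes and the increments of martingales at time $j$ by $w_j$. Since $w$ is predictable, $w\ge1$ and $w\in\lp_{ad}$, this preserves solutions, brackets and Doob martingales, and it commutes with the constructions of Sections \ref{sec:construction} and \ref{sec:improvement}. The new program satisfies \eqref{A1} and \eqref{A2} with $\rho_jw_j/w_{j+1}$ and $\kappa_jw_j^2/w_{j+1}^2$. In proofs we may therefore assume that the program is \emph{normalized}, meaning that, instead of $\rho_j\ge1$,
\[
 0<\rho_j\le1,\qquad\kappa_j=\tfrac14(1-\rho_j^2),\qquad w_j=1 .
\]
For a normalized program and all $t\in\DR$, the Cauchy--Schwarz inequality gives
\begin{align}
 \big|F_j(z+tb_j+E_j[\beta_{j+1}m])-F_j(z)\big|&\le\rho_j|t|+\tfrac12\big((1-\rho_j^2)E_j[m^2]\big)^{1/2}\nonumber\\
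 &\le\big(t^2+\tfrac14E_j[m^2]\big)^{1/2}.\label{lip}
\end{align}

\section{Construction of super- and subsolutions}\label{sec:construction}

In this section we associate a bracket with every $M\in\M$. Guided by \eqref{split}, we define a process $\theta=\theta(M)$, in general not adapted, by
\begin{equation}\label{theta}
 \theta_J=\xi,\qquad\theta_j=F_j\big(b_j(\theta_{j+1}-\Delta M_{j+1})+E_j[\beta_{j+1}\Delta M_{j+1}]\big),\quad j=J-1,\ldots,0.
\end{equation}
It has moments of all orders. In contrast to the recursions in \cite{BSZ,BGS17}, the random weight $\beta_{j+1}$, which is large on fine time grids, does not multiply $\theta_{j+1}$. Let $\Phi(M)$ be the Doob martingale of $(E_j[\theta_j])_{j=0,\ldots,J}$, so that
\[
 \Delta\Phi(M)_j=E_j[\theta_j]-E_{j-1}[\theta_j].
\]
The approximation $E_j[\theta_j]$ may lie on either side of $Y_j$. The next theorem corrects it by means of the computable residual $\Phi(M)-M$.

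\begin{thm}\label{thm:bracket}
Suppose \eqref{A1} and \eqref{A2}, and let $M\in\M$. Then
\[
 Q_j:=\tfrac43\|\Phi(M)-M\|_j^2-\Var_j(\theta_j)\ge0,\qquad j=0,\ldots,J,
\]
and the processes
\[
 Y_j^{low}(M)=E_j[\theta_j]-\sqrt{Q_j},\qquad Y_j^{up}(M)=E_j[\theta_j]+\sqrt{Q_j}
\]
form a bracket. If $\Delta M_i=\Delta M_i^*$ for all $i>j$, then $Y_i^{low}(M)=Y_i^{up}(M)=Y_i$ for $i\ge j$, and $\Delta\Phi(M)_i=\Delta M_i^*$ for $i\ge\max\{j,1\}$.
\end{thm}

\begin{proof}
We may assume that the program is normalized. Fix $j<J$ and $X\in\lp_{j+1}$, and put
\begin{gather*}
 v=\theta_{j+1}-X,\qquad u=E_{j+1}[v]-E_j[v],\\
 m=X-E_j[X],\qquad g=\Delta\Phi(M)_{j+1}-\Delta M_{j+1}.
\end{gather*}
Then $\Delta M_{j+1}-m=u-g$ and $\theta_{j+1}-\Delta M_{j+1}-E_j[X]=v-u+g$. By \eqref{split}, \eqref{lip} and \eqref{theta},
\[
 (\theta_j-\T_jX)^2\le(v-u+g)^2+\tfrac14E_j[(u-g)^2].
\]
As $E_{j+1}[v-u]$ is $\F_j$-measurable, $v-u$ is orthogonal to $u$ and to $g$, conditionally on $\F_j$. Hence $E_j[(v-u+g)^2]=E_j[v^2-u^2+g^2]$. Since $\frac14(u-g)^2\le u^2+\frac13g^2$, we obtain
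\begin{equation}\label{onestep}
 E_j[(\theta_j-\T_jX)^2]\le E_j[(\theta_{j+1}-X)^2]+\tfrac43E_j[g^2].
\end{equation}

Let $I_j$ be the set of all $X\in\lp_j$ with $E_j[(\theta_j-X)^2]\le\frac43\|\Phi(M)-M\|_j^2$ or, equivalently, $(X-E_j[\theta_j])^2\le Q_j$. By \eqref{onestep}, $\T_j$ maps $I_{j+1}$ into $I_j$. Since $\xi\in I_J$, it follows that $Y_j\in I_j$, and so $Q_j\ge0$. Thus $I_j$ consists of the elements of $\lp_j$ between $Y_j^{low}(M)$ and $Y_j^{up}(M)$, and the bracket property follows.

If $\Delta M_i=\Delta M_i^*$ for $i>j$, then \eqref{split} and backward induction give $\theta_i=Y_i$ for $i\ge j$. This implies the assertion on $\Phi(M)$ and shows that $Q_i=0$ for $i\ge j$.
\end{proof}

\section{Improvement of super- and subsolutions}\label{sec:improvement}

We now tighten the bracket by moving $M$ towards $\Phi(M)$. After stating the iteration and the main theorem, we prove two estimates for a single step and deduce the theorem. The section closes with the convex programs of \cite{BGS17}.

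\subsubsection*{Iterative improvement of brackets}

Fix an input martingale $M^{(0)}\in\M$ and a damping factor $\lambda\in(0,1]$. For $k\ge0$ define
\begin{equation}\label{iteration}
 \Delta M_j^{(k+1)}=
 \begin{cases}
  (1-\lambda)\Delta M_j^{(k)}+\lambda\,\Delta\Phi(M^{(k)})_j,& j<J-k,\\
  \Delta\Phi(M^{(k)})_j,& j\ge J-k.
 \end{cases}
\end{equation}
Starting from $Y^{(low,0)}=Y^{low}(M^{(0)})$ and $Y^{(up,0)}=Y^{up}(M^{(0)})$, set
\begin{equation}\label{bounds}
\begin{aligned}
 Y_j^{(low,k+1)}&=\max\big\{Y_j^{(low,k)},\,Y_j^{low}(M^{(k+1)})\big\},\\
 Y_j^{(up,k+1)}&=\min\big\{Y_j^{(up,k)},\,Y_j^{up}(M^{(k+1)})\big\}.
\end{aligned}
\end{equation}
Each step adds only one layer of conditional expectations, because
\[
 E_j[\beta_{j+1}\Delta\Phi(M)_{j+1}]=E_j[(\beta_{j+1}-b_j)\theta_{j+1}(M)].
\]
If $b_j$, $w_j$, $\Delta M_j^{(0)}$ and $E_j[\beta_{j+1}\Delta M_{j+1}^{(0)}]$ are known explicitly, then $M^{(k)}$ and $\theta(M^{(k)})$ involve $k$ layers, and the $k$-th bracket involves $k+2$ layers.

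\begin{thm}\label{thm:main}
Suppose \eqref{A1} and \eqref{A2}. Let $\lambda=1/2500$ and $\gamma=\sqrt{1-10^{-4}}$. Then the following holds for all $M^{(0)}\in\M$, $k\ge0$ and $j=0,\ldots,J$.
\begin{enumerate}
\item[(i)] The pair $(Y^{(low,k)},Y^{(up,k)})$ is a bracket. In particular, it consists of a subsolution and a supersolution, and
\[
 Y_j^{(low,k)}\le Y_j^{(low,k+1)}\le Y_j\le Y_j^{(up,k+1)}\le Y_j^{(up,k)}.
\]
\item[(ii)] If $j\ge J-k$, then $Y_j^{(low,k)}=Y_j^{(up,k)}=Y_j$.
\item[(iii)] We have $\|M^{(k+1)}-M^*\|_j\le\gamma\,\|M^{(k)}-M^*\|_j$ and
\[
 Y_j^{(up,k)}-Y_j^{(low,k)}\le6000\,\gamma^k\,\|M^{(0)}-M^*\|_j\qquad P\text{-a.s.}
\]
\item[(iv)] Let \eqref{dynprog} be order preserving, and let a subsolution $\bar Y^{low}$ and a supersolution $\bar Y^{up}$ be given. Intersect the initial bracket with $(\bar Y^{low},\bar Y^{up})$, and for $j<J$ replace $Y_j^{(\cdot,k)}$ by $\T_jY_{j+1}^{(\cdot,k)}$ on the right-hand side of \eqref{bounds}. Then (i)--(iii) remain true. Moreover, for $j<J$,
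\[
 Y_j\le Y_j^{(up,k+1)}\le\T_jY_{j+1}^{(up,k)}\le Y_j^{(up,k)}\le\bar Y_j^{up},
\]
and the lower bounds satisfy the reverse inequalities.
\end{enumerate}
\end{thm}

Parts (i), (ii) and (iv) are the improvement and termination properties which \cite{BGS17} establish for their iteration in the convex case. Part (iii) has no counterpart there.

\subsubsection*{Estimates for one step}

Assume that the program is normalized, and fix $M\in\M$. For martingales in $\M$ we write $\langle H,N\rangle=E[H_JN_J]$ and $\|N\|^2=\langle N,N\rangle$. Put
\[
 N=M-M^*,\qquad N'=\Phi(M)-M^*,\qquad e_j=\theta_j-Y_j .
\]
Then $e_J=0$ and $\Delta N'_j=E_j[e_j]-E_{j-1}[e_j]$, so that
\begin{equation}\label{duality}
 \langle N',H\rangle=E\Big[\sum_{j=1}^Je_j\Delta H_j\Big],\qquad H\in\M.
\end{equation}
For $j<J$ let $z_j=b_jE_j[Y_{j+1}]+E_j[\beta_{j+1}\Delta M_{j+1}]$ and $\nu_j=E_j[(\Delta N_{j+1})^2]$, and define
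\[
 \phi_j(x)=F_j(z_j+xb_j)-F_j(z_j),\qquad\psi_j(x)=x-\phi_j(x),\qquad\zeta_j=F_j(z_j)-Y_j.
\]
These objects are $\F_j$-measurable. By \eqref{A1}, both $\phi_j$ and $\psi_j$ are nondecreasing and vanish at zero, with $|\phi_j(x)|\le\rho_j|x|$ and $|\psi_j(x)|\ge(1-\rho_j)|x|$. By \eqref{theta} and \eqref{A2},
\begin{equation}\label{error}
 e_j=\phi_j(x_j)+\zeta_j,\qquad x_j:=e_{j+1}-\Delta N_{j+1},\qquad\zeta_j^2\le\tfrac14(1-\rho_j^2)\nu_j.
\end{equation}
The map $\phi_j$ pushes the error towards zero by $h_j=\psi_j(x_j)$ and reduces its square by $\delta_j=x_j^2-\phi_j(x_j)^2$. We note that
\begin{equation}\label{delta}
 \delta_j\ge|h_j|\,|x_j|,\qquad\delta_j\ge(1-\rho_j^2)x_j^2,
\end{equation}
and we call $\Dis=\sum_{j<J}E[\delta_j]$ the \emph{dissipation}.

\begin{lem}\label{lem:monotone}
It holds that $\|N\|^2+\Dis\le4\langle N-N',N\rangle$.
\end{lem}

\begin{proof}
By \eqref{error} and \eqref{delta}, $2|\phi_j(x_j)\zeta_j|\le\rho_j\sqrt{\delta_j\nu_j}\le\frac12\delta_j+\frac12\rho_j^2\nu_j$. Therefore
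\[
 e_j^2=x_j^2-\delta_j+2\phi_j(x_j)\zeta_j+\zeta_j^2\le(e_{j+1}-\Delta N_{j+1})^2-\tfrac12\delta_j+\tfrac12\nu_j.
\]
Taking expectations, summing over $j$ and using \eqref{duality}, we get
\[
 0\le E[e_0^2]\le\tfrac32\|N\|^2-2\langle N',N\rangle-\tfrac12\Dis,
\]
which rearranges to the claim.
\end{proof}

Thus the direction $\Phi(M)-M=N'-N$ points towards $M^*$. To take a step of fixed size, we need to bound its length independently of $J$. The difficulty is that the integrand in \eqref{duality} anticipates the future.

\begin{lem}\label{lem:key}
It holds that $\|N'\|\le17\|N\|+16\sqrt{\Dis}$.
\end{lem}

\begin{proof}
Fix $H\in\M$. We cut time into blocks. A block ends once the maps $\psi_i$ are able to push, in both directions, by as much as $H$ has moved. We will see that the error is pushed little inside a block and is small at its end, unless there is a corresponding amount of dissipation.

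\emph{Step 1: The blocks.} Let $\tau_0=0$. Given $\tau_n=s<J$, put $\bar H_i=H_i-H_s$ and $c_i=\max_{s\le l\le i}|\bar H_l|$ for $i\ge s$. Let $\tau_{n+1}$ be the first $i\in\{s+1,\ldots,J-1\}$ such that
\begin{equation}\label{stop}
 \sum_{l=s+1}^i\psi_l(c_i)\ge c_i\qquad\text{and}\qquad\sum_{l=s+1}^i|\psi_l(-c_i)|\ge c_i.
\end{equation}
Set $\tau_{n+1}=J$ if there is no such $i$ or if $\tau_n=J$. The $\tau_n$ are stopping times, because $\psi_l$ is $\F_l$-measurable, and $\tau_J=J$.

Steps 1 to 3 concern a fixed path and a fixed block $s=\tau_n<t=\tau_{n+1}$. With the convention $\zeta_J=\delta_J=\nu_J=0$, write
\[
 c=c_t,\qquad O=\max_{s\le i,l\le t}|N_i-N_l|,\qquad Z=\sum_{s<i\le t}|\zeta_i|,\qquad B=\sum_{s<i\le t}\delta_i.
\]
By \eqref{error}, for $0<i<J$,
\begin{equation}\label{forward}
 e_{i+1}-e_i=\Delta N_{i+1}+h_i-\zeta_i,\qquad x_i-x_{i-1}=\Delta N_i+h_i-\zeta_i.
\end{equation}
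The first identity and summation by parts give
\begin{equation}\label{parts}
 \sum_{s<i\le t}e_i\Delta H_i=e_t\bar H_t-\sum_{s<i<t}\bar H_i(h_i-\zeta_i)-\sum_{s<i<t}\bar H_i\Delta N_{i+1}.
\end{equation}
Below, ``by symmetry'' refers to changing the signs of $e,x,h,\zeta,N$ and replacing $\phi_i,\psi_i$ by $-\phi_i(-\,\cdot),-\psi_i(-\,\cdot)$. This exchanges the two conditions in \eqref{stop}.

\emph{Step 2: The interior of a block.} We claim that
\begin{equation}\label{interior}
 \sum_{s<i<t}|\bar H_ih_i|\le3c^2+c(O+Z)+2B,\qquad\sum_{s<i<t}(1-\rho_i)\le1.
\end{equation}
We may assume $t>s+1$. Then \eqref{stop} fails at $i=t-1$. Hence $c':=c_{t-1}>0$ and, by symmetry, we may assume $\sum_{s<i<t}\psi_i(c')<c'$. As $\psi_i(c')\ge(1-\rho_i)c'$, the second claim follows.

Let $B^+$ and $B^-$ be the sums of $\delta_i$ over those $s<i<t$ with $x_i>c'$ and with $x_i<-c'$, respectively. For these indices, $|h_i|\le\delta_i/c'$ by \eqref{delta}. If $x_i\le c'$, then $h_i^+\le\psi_i(c')$. Therefore
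\[
 \Pi:=\sum_{s<i<t}h_i^+\le c'+B^+/c'.
\]
Suppose that there are indices $s<i<t$ with $-c'\le x_i<0$, and let $i_1$ be the first and $i_2$ the last of them. The second identity in \eqref{forward} and $\phi_{i_1}(x_{i_1})\le0$ yield
\[
 \sum_{i=i_1}^{i_2}h_i=x_{i_2}-\phi_{i_1}(x_{i_1})-(N_{i_2}-N_{i_1})+\sum_{i_1<i\le i_2}\zeta_i\ge-c'-O-Z.
\]
So $\sum_{i=i_1}^{i_2}h_i^-\le\Pi+c'+O+Z$. All other indices $s<i<t$ with $h_i<0$ satisfy $x_i<-c'$. Whether or not $i_1$ exists, we conclude that
\[
 \sum_{s<i<t}|h_i|\le2\Pi+c'+O+Z+B^-/c'\le3c'+O+Z+2B/c'.
\]
Since $|\bar H_i|\le c'\le c$ for $s<i<t$, this proves \eqref{interior}.

\emph{Step 3: The end of a block.} We claim that
\begin{equation}\label{endpoint}
 |e_t\bar H_t|\le2c^2+c(O+Z)+B+c|\zeta_t|.
\end{equation}
This is clear if $t=J$ or $c=0$. Otherwise \eqref{stop} holds at $i=t$, and by symmetry we may assume $x_t\ge0$. Put $\ell=x_t-O-Z-c$. Since $|e_t|\le x_t+|\zeta_t|$, it suffices to show $\ell\le\max\{c,B/c\}$.

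Suppose that $\ell>c$, and let $\Sigma_i=\sum_{l=i}^th_l$, with $\Sigma_{t+1}=0$. By \eqref{forward}, $x_i\ge\ell+c-\Sigma_{i+1}$ for $s<i\le t$. Consequently,
\begin{equation}\label{implication}
 \Sigma_{i+1}<c\quad\Longrightarrow\quad x_i>\ell>c\quad\Longrightarrow\quad h_i\ge\psi_i(c)\ge0.
\end{equation}
If $\Sigma_i<c$ held for all $s<i\le t$, then \eqref{implication} and \eqref{stop} would give $\Sigma_{s+1}\ge c$, a contradiction. So there is a largest index $i_0\in\{s+1,\ldots,t\}$ with $\Sigma_{i_0}\ge c$. Now \eqref{implication} applies to $i=i_0,\ldots,t$, and \eqref{delta} gives $B\ge\ell\,\Sigma_{i_0}\ge\ell c$. This proves \eqref{endpoint}.

\emph{Step 4: Summation.} We write $\sum'$ for the sum over all blocks. The last sums in \eqref{parts} add up to $\sum_{i<J}(H_i-H_{\sigma(i)})\Delta N_{i+1}$, where $\sigma(i)=\max\{\tau_n:\tau_n\le i\}$ is $\F_i$-measurable. This expression has mean zero. Hence \eqref{duality} and \eqref{parts}--\eqref{endpoint} imply
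\begin{equation}\label{blocks}
 \langle N',H\rangle\le E\Big[{\sum}'\big(5c^2+2cO+3cZ+3B\big)\Big].
\end{equation}
Clearly $E[\sum'B]\le\Dis$. Doob's inequality on each block and the orthogonality of the increments over different blocks give $E[\sum'c^2]\le4\|H\|^2$. Next,
\[
 O^2\le2\max_{s\le i\le t}\big((N_i-N_s)^+\big)^2+2\max_{s\le i\le t}\big((N_i-N_s)^-\big)^2,
\]
so Doob's inequality for the positive and the negative part gives $E[\sum'O^2]\le8\|N\|^2$. Finally, $\sum_{s<i<t}(1-\rho_i^2)\le2$ by \eqref{interior}, and the index $t$ adds at most one to this sum. By \eqref{error} and the Cauchy--Schwarz inequality, $Z^2\le\frac34\sum_{s<i\le t}\nu_i$, whence $E[\sum'Z^2]\le\frac34\|N\|^2$.

Since $4\sqrt8+3\sqrt3<17$, the Cauchy--Schwarz inequality turns \eqref{blocks} into
\[
 \langle N',H\rangle\le20\|H\|^2+17\|H\|\,\|N\|+3\Dis.
\]
If $N'\ne0$, take $H=aN'/\|N'\|$ with $a>0$. Then $\|N'\|\le17\|N\|+20a+3\Dis/a$. The infimum of the last two terms over $a$ is $2\sqrt{60\Dis}\le16\sqrt{\Dis}$.
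\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (i) follows from Theorem \ref{thm:bracket}, since \eqref{bounds} is an intersection of brackets. The last assertion of that theorem, \eqref{iteration} and induction on $k$ show that
\begin{equation}\label{exact}
 \Delta M_i^{(k)}=\Delta M_i^*\qquad\text{for }i>J-k.
\end{equation}
Another application of Theorem \ref{thm:bracket} gives (ii).

For (iii), assume that the program is normalized, and use the above notation with $M=M^{(k)}$. Put $K=\|N\|^2+\Dis$. By Lemmas \ref{lem:key} and \ref{lem:monotone},
\[
 \|N'-N\|^2\le\big(18\|N\|+16\sqrt{\Dis}\big)^2\le625K,\qquad K\le4\langle N-N',N\rangle.
\]
Together, these inequalities yield
\begin{align}
 \|N'-N\|^2&\le2500^2\,\|N\|^2,\label{residual}\\
 \|N+\lambda(N'-N)\|^2&\le\|N\|^2-\big(\tfrac\lambda2-625\lambda^2\big)K\le\gamma^2\|N\|^2.\label{contraction}
\end{align}
The increments of $\Phi(M)$ after time $j$ depend on $M$ only through its increments after time $j$. We may therefore apply \eqref{residual} and \eqref{contraction} to the program on $\{j,\ldots,J\}$ under $P(\,\cdot\,|A)$, for any $A\in\F_j$ with $P(A)>0$. This change of measure does not affect the conditional expectations $E_i$, $i\ge j$, on $A$. As $A$ is arbitrary, we obtain, almost surely,
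\[
 \|N'-N\|_j\le2500\|N\|_j,\qquad\|N+\lambda(N'-N)\|_j\le\gamma\|N\|_j.
\]
By \eqref{iteration} and \eqref{exact}, each increment of $M^{(k+1)}-M^*$ either vanishes or equals the corresponding increment of $N+\lambda(N'-N)$. This proves the first claim in (iii). The second one follows from
\[
 Y_j^{(up,k)}-Y_j^{(low,k)}\le\tfrac4{\sqrt3}\|\Phi(M^{(k)})-M^{(k)}\|_j\le6000\,\|M^{(k)}-M^*\|_j.
\]

In the situation of (iv), the input pair is a bracket. If $X$ is a supersolution, the process $X'$ with $X'_J=X_J$ and $X'_j=\T_jX_{j+1}$ satisfies $X'\le X$. Hence $\T_jX'_{j+1}\le X'_j$, so $X'$ is a supersolution. The analogous statement holds for subsolutions. The modified recursion thus still intersects brackets, and its $k$-th bracket lies inside the $k$-th bracket of \eqref{bounds}. This gives all claims in (iv).
\end{proof}

\begin{rem}
Parts (i) and (ii) hold for every $\lambda\in(0,1]$, so larger steps can be tried without losing the validity of the bounds. However, $\Phi$ itself need not reduce the error. Let $D=1$, $\beta\equiv1$, $F_j(z)=z^+$ and $\xi=0$, so that $M^*=0$, $w\equiv1$ and $\theta_j=\max_{i\ge j}(M_j-M_i)$. Let the filtration be generated by independent Bernoulli variables $\eta_1,\ldots,\eta_J$ with mean $p$. Put $\chi_j=\eta_1\prod_{i=2}^j(1-\eta_i)$, $\Delta M_1=0$ and $\Delta M_{j+1}=\chi_j(\eta_{j+1}-p)$ for $j\ge1$. Then $E_j[\theta_j]=\chi_j(1-p)(1-(1-p)^{J-j})$ for $j\ge1$. As $J\to\infty$, we get $\|M\|^2\to p(1-p)$ and $\|\Phi(M)\|^2\to2p(1-p)^3$. The second limit is the larger one for $p=1/4$.
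\end{rem}

\subsubsection*{Convex dynamic programs}

In \cite{BGS17}, $F_j$ is convex and of polynomial growth, but not necessarily Lipschitz. This setting reduces to ours.

\begin{prop}\label{prop:convex}
Instead of \eqref{A1} and \eqref{A2}, suppose that each $F_j$ is convex and that $F_j(\beta_{j+1}X)\le F_j(\beta_{j+1}X')$ whenever $X\le X'$ in $\lp_{j+1}$. Then \eqref{dynprog} is order preserving. For any subsolution $\bar Y^{low}$ and supersolution $\bar Y^{up}$, there is an order preserving program which satisfies \eqref{A1} and \eqref{A2}, has the same solution, and has the same brackets inside $(\bar Y^{low},\bar Y^{up})$. In particular, Theorem \ref{thm:main}\,(iv) applies to it and yields super- and subsolutions of \eqref{dynprog}.
\end{prop}

\begin{proof}
Almost surely, $F_j(-n\beta_{j+1})\le F_j(0)$ for all $n\in\mathbb N$. For $0\le t\le n$, convexity gives
\[
 F_j\big((1-\tfrac tn)z-t\beta_{j+1}\big)\le(1-\tfrac tn)F_j(z)+\tfrac tnF_j(0).
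\]
Letting $n\to\infty$, we get $F_j(z-t\beta_{j+1})\le F_j(z)$ for all $z$ and all $t\ge0$. By the conditional Jensen inequality and continuity, every nonnegative $X\in\lp_{j+1}$ satisfies, almost surely,
\begin{equation}\label{recession}
 F_j(z-E_j[\beta_{j+1}X])\le F_j(z)\qquad\text{for all }z\in\DR^D.
\end{equation}
So the program is order preserving, and constant $X$ give the first inequality in \eqref{A1}.

Let $r_j=E_j[|\beta_{j+1}|(|\bar Y_{j+1}^{low}|+|\bar Y_{j+1}^{up}|)]$ and $\ell_j=2\alpha_j(1+(r_j+1)^q)$. By the growth condition, the subgradients of $F_j$ on $\{|z|\le r_j\}$ have norm at most $\ell_j$. Hence
\[
 \tilde F_j(z)=\inf_{v\in\DR^D}\{F_j(z-v)+\ell_j|v|\}
\]
agrees with $F_j$ on this ball and is $\ell_j$-Lipschitz. It inherits \eqref{recession}. It therefore satisfies \eqref{A1} and \eqref{A2} with $\rho_j=\max\{1,\ell_j|b_j|\}$ and $\kappa_j=\ell_j^2E_j[|\beta_{j+1}|^2]$. Finally, replacing $F_j$ by $\tilde F_j$ does not change $\T_jX$ for $\bar Y_{j+1}^{low}\le X\le\bar Y_{j+1}^{up}$.
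\end{proof}

In this generality the weights $w_j$, and with them the initial error in Theorem \ref{thm:main}\,(iii), may grow exponentially in $J$ or faster. A number of steps which is independent of $J$ requires a bound on this error. The next section provides one for BSDEs.

\section{Application to backward SDEs}\label{sec:bsde}

We first bound the initial error by the residual of an arbitrary input approximation. The argument is the usual stability estimate for BSDEs.

\begin{lem}\label{lem:input}
Suppose \eqref{A1} and \eqref{A2}. Let $X\in\lp_{ad}$ have the Doob martingale $M^X$, and let
\[
 \Xi=w_J|\xi-X_J|+\sum_{j<J}w_j|\T_jX_{j+1}-X_j|.
\]
Then $E[\|M^X-M^*\|_0^2]\le16E[\Xi^2]$.
\end{lem}

\begin{proof}
Assume that the program is normalized. Put $v=X-Y$, $v^*=\max_j|v_j|$, $N=M^X-M^*$, $\nu_j=E_j[(\Delta N_{j+1})^2]$ and $p_j=\T_jX_{j+1}-X_j$. By \eqref{split} and \eqref{lip},
\begin{equation}\label{stab}
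 |v_j+p_j|\le\rho_j|E_j[v_{j+1}]|+\tfrac12\big((1-\rho_j^2)\nu_j\big)^{1/2}\le\big(E_j[v_{j+1}^2]-\tfrac34\nu_j\big)^{1/2}.
\end{equation}
Squaring, using $(v_j+p_j)^2\ge v_j^2-2|v_jp_j|$ and summing, we obtain $\frac34\|N\|^2\le2E[v^*\Xi]$. Next we iterate the first inequality in \eqref{stab}. Since $\sum_{i\ge j}\rho_j^2\cdots\rho_{i-1}^2(1-\rho_i^2)\le1$, the Cauchy--Schwarz inequality gives
\[
 |v_j|\le E_j\Big[\Xi+\tfrac12\Big(\sum_{i<J}\nu_i\Big)^{1/2}\Big].
\]
By Doob's inequality, $\|v^*\|_{L^2}\le2\|\Xi\|_{L^2}+\|N\|$. Hence $3\|N\|^2\le16\|\Xi\|_{L^2}^2+8\|\Xi\|_{L^2}\|N\|$, which implies $\|N\|\le4\|\Xi\|_{L^2}$.
\end{proof}

\subsubsection*{Bounds which are uniform in the time grid}

Let $\F_0$ be trivial, and let $\Delta_0,\ldots,\Delta_{J-1}>0$ be deterministic step sizes with sum $T$. Let $\Delta W_{j+1}$ be $\DR^d$-valued with components in $\lp_{j+1}$, such that $E_j[\Delta W_{j+1}]=0$ and $E_j[\Delta W_{j+1}\Delta W_{j+1}^\top]\le\Delta_jI$. Brownian increments qualify without truncation. We consider the explicit scheme with $Y_J=\xi$ and
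\begin{equation}\label{scheme}
 Y_j=\pi_j\Big(E_j[Y_{j+1}]+\Delta_j\,G_j\Big(E_j[Y_{j+1}],\,E_j\Big[\frac{\Delta W_{j+1}}{\Delta_j}Y_{j+1}\Big]\Big)\Big),
\end{equation}
where $\pi_j(y)=\min\{\overline S_j,\max\{\underline S_j,y\}\}$. The driver $G_j$ is $\F_j$-measurable with $G_j(0,0)\in\lp_j$, and for a constant $\Lambda$,
\[
 |G_j(y,z)-G_j(y',z')|\le\Lambda(|y-y'|+|z-z'|),\qquad\Lambda\Delta_j\le1.
\]
The obstacles are adapted, and $\underline S_j=-\infty$ and $\overline S_j=+\infty$ are allowed. We assume that some $X\in\lp_{ad}$ satisfies $\underline S_j\le X_j\le\overline S_j$ for $j<J$, and we measure the data by
\[
 \Gamma=\Big\|\,|\xi|+\sum_{j<J}\Delta_j|G_j(0,0)|+|X_J|+\sum_{j<J}|E_j[X_{j+1}]-X_j|\,\Big\|_{L^2}.
\]
Without obstacles one can take $X=0$, and with only a lower obstacle $X_j=E_j[\max_{i<J}\underline S_i^+]$. With two obstacles, a bound on $\Gamma$ which is uniform in the grid is a discrete form of Mokobodzki's condition, cf.\ \cite{CK}. The process $X$ is not used by the iteration.

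The scheme is of the form \eqref{dynprog} with $\beta_{j+1}=(1,\Delta W_{j+1}/\Delta_j)$ and $b_j=(1,0)$. The map $\pi_j$ is nondecreasing and $1$-Lipschitz, and $|E_j[\Delta W_{j+1}m]|^2\le\Delta_jE_j[m^2]$. Hence \eqref{A1} and \eqref{A2} hold with
\[
 \rho_j=1+\Lambda\Delta_j,\qquad\kappa_j=\Lambda^2\Delta_j,\qquad\text{so that}\qquad w_J\le e^{(\Lambda+2\Lambda^2)T}.
\]

\begin{thm}\label{thm:bsde}
Under these assumptions, apply \eqref{iteration} and \eqref{bounds} to the scheme \eqref{scheme} with $M^{(0)}=0$. There is a constant $C$, depending only on $\Lambda$ and $T$, such that the following holds for all $k\ge1$.
\begin{enumerate}
\item[(i)] If $\lambda=1/2500$, then $Y_0^{(up,k)}-Y_0^{(low,k)}\le C\,\Gamma\,e^{-k/20000}$.
\item[(ii)] If there are no obstacles and $\lambda=1$, then $Y_0^{(up,k)}-Y_0^{(low,k)}\le\Gamma\,(C/k)^{k/2}$.
\end{enumerate}
\end{thm}

The rate in (ii) is the familiar one of Picard iterations, see \cite{HKN}. We adapt the standard weighted norm argument to obtain it for the bounds.

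\begin{proof}
(i) Since $\pi_j(X_j)=X_j$,
\begin{align*}
 |\T_jX_{j+1}-X_j|\le{}&|E_j[X_{j+1}]-X_j|+\Delta_j|G_j(0,0)|\\
 &+\Lambda\Delta_j|E_j[X_{j+1}]|+\Lambda\big(\Delta_jE_j[(\Delta M_{j+1}^X)^2]\big)^{1/2}.
\end{align*}
By the Doob decomposition, $X_j+(M_J^X-M_j^X)=X_J-\sum_{i\ge j}(E_i[X_{i+1}]-X_i)$. The two summands on the left are orthogonal, so $\|X_j\|_{L^2}\le\Gamma$ and $\|M_J^X\|_{L^2}\le\Gamma$. It follows that $\|\Xi\|_{L^2}\le w_J(1+\Lambda T+\Lambda\sqrt T)\Gamma$. By Lemma \ref{lem:input},
\begin{equation}\label{apriori}
 \|M^*\|_0\le\|M^X\|_0+4\|\Xi\|_{L^2}\le5w_J(1+\Lambda T+\Lambda\sqrt T)\,\Gamma.
\end{equation}
As $\gamma\le e^{-1/20000}$, the claim follows from Theorem \ref{thm:main}\,(iii).

(ii) For $M\in\M$, define $N$, $N'$, $e_j$, $x_j$ and $\nu_j$ as in Section \ref{sec:improvement}, but without normalizing. In the absence of obstacles,
\[
 e_j=x_j+\epsilon_j,\qquad|\epsilon_j|\le\Lambda\Delta_j|x_j|+\Lambda\sqrt{\Delta_j\nu_j},\qquad x_j=N_j-N_J+\sum_{j<i<J}\epsilon_i.
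\]
Put $\sigma_j^2=\sum_{i\ge j}E[\nu_i]$. Then $\|x_j\|_{L^2}\le(1+\Lambda\sqrt T)\sigma_j+\Lambda\sum_{i>j}\Delta_i\|x_i\|_{L^2}$. As $\sigma_j$ is nonincreasing, Gronwall's lemma gives $\|x_j\|_{L^2}\le C_1\sigma_j$ with $C_1=(1+\Lambda\sqrt T)e^{\Lambda T}$.

The process $v_j=E_j[e_j]$ has the Doob martingale $N'$ and satisfies $v_J=0$ and $v_j=E_j[v_{j+1}]+E_j[\epsilon_j]$. For every $a>0$, Young's inequality yields
\[
 v_j^2\le(1+a\Delta_j)\,E_j\Big[v_{j+1}^2-(\Delta N'_{j+1})^2+\frac{\epsilon_j^2}{a\Delta_j}\Big].
\]
We multiply by $\mu_j=\prod_{i<j}(1+a\Delta_i)$, take expectations and sum over $j$. Using $\mu_{j+1}\sigma_j^2\le\sum_i\mu_{i+1}E[\nu_i]$, we obtain
\begin{align*}
 \sum_{j<J}\mu_{j+1}E[(\Delta N'_{j+1})^2]&\le\frac{2\Lambda^2}a\sum_{j<J}\mu_{j+1}\big(C_1^2\Delta_j\sigma_j^2+E[\nu_j]\big)\\
 &\le\frac{C_2}a\sum_{j<J}\mu_{j+1}E[(\Delta N_{j+1})^2],
\end{align*}
where $C_2=2\Lambda^2(1+C_1^2T)$. For $\lambda=1$ we have $M^{(k+1)}=\Phi(M^{(k)})$. Applying the estimate $k$ times with $a=k$, and using $1\le\mu_j\le e^{kT}$, we get
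\[
 \|M^{(k)}-M^*\|_0\le w_J\,(C_2e^T/k)^{k/2}\,\|M^*\|_0.
\]
The width of the $k$-th bracket at time zero is at most $\frac4{\sqrt3}\|M^{(k+1)}-M^{(k)}\|_0$. The triangle inequality and \eqref{apriori} complete the proof.
\end{proof}

\subsubsection*{Comparison with the earlier iteration}

The upper bound iteration of \cite[Section 4]{BGS17} maps a supersolution $U^k$ to $U_j^{k+1}=E_j[\vartheta_j]$, where
\begin{equation}\label{old}
 \vartheta_J=\xi,\qquad\vartheta_j=F_j(\beta_{j+1}\vartheta_{j+1}-\Delta\bar M_{j+1}),
\end{equation}
and $\bar M$ is the Doob martingale of $\beta U^k$. The following example shows that Theorem \ref{thm:bsde} has no analogue for this iteration.

\begin{exmp}\label{ex:slow}
In \eqref{scheme}, take $d=1$, $\Delta_j=1/J$, $G_j(y,z)=|z|$, $\xi=1$ and no obstacles. Let the $\Delta W_j$ be independent and uniform on $\{-p,p\}$, where $p=J^{-1/2}$, and let them generate the filtration. Then $Y\equiv1$ and $\Lambda=T=\Gamma=1$. The program is convex, and $F_j(\beta_{j+1}y)=y+p|y|$ is nondecreasing in $y$, so the assumptions of \cite{BGS17} hold.

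If $U^k$ is deterministic, then so is $\vartheta$ in \eqref{old}, and
\[
 U_J^{k+1}=1,\qquad U_j^{k+1}=U_{j+1}^{k+1}+p\,|U_{j+1}^k-U_{j+1}^{k+1}|\ge(1-p)U_{j+1}^{k+1}+pU_{j+1}^k.
\]
Suppose that $U^0$ is deterministic with $U_j^0\ge1+a(1-j/J)$ for some $a>0$. Since $p^2=1/J$, induction on $k$ and backward induction on $j$ give $U_j^k\ge1+a(1-j/J-kp)$. In particular,
\[
 U_0^k-Y_0\ge a\big(1-k/\sqrt J\big).
\]
For the supersolution $U_j^0=2-j/J$ we have $a=1$, and halving the error at time zero takes at least $\sqrt J/2$ steps. If $U^0$ is generated by \eqref{old} from the zero martingale, then $U_j^0=(1+p)^{J-j}$ and we can take $a=\sqrt J$. The error after $k$ steps is then at least $\sqrt J-k$.
\end{exmp}

\end{document}
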